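# On the Exact Threshold of Feature Learning in Quadratic Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Huang, Cao and Zou showed that a two-layer quadratic classifier on signal–noise data learns the signal when $n\cdot\mathrm{SNR}^2$ exceeds a large constant, and memorizes the noise when it is below a small one. Their result assumes $d=\widetilde\Omega(n^7m^5)$, where $n$ is the sample size, $d$ the dimension and $m$ the width. We determine how far it can be improved. For every $d\ge n^{1/2+c}$, which is essentially the whole range in which memorization is possible, we compute the threshold of gradient descent with its exact constant. The threshold is set by the spectral edge of the label-weighted noise covariance. As the initialization shrinks, it tends to $2$ for $d\gg n$, to $3\sqrt3$ for $d=n$, and to $4\sqrt{n/d}$ for $d\ll n$. A transition at constant order therefore holds exactly when $d=\Omega(n)$. We also show that the two original constants cannot be merged, and that a classifier which fits its training set by noise can still generalize.

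## 1 Introduction

Feature learning theory asks which parts of the data a network absorbs during training. A standard test bed is the patch model, in which each input contains a class signal $\mu$ and a Gaussian noise patch $\xi$ (Cao et al., 2022; Kou et al., 2023). Han et al. (2025) used this model to compare two objectives for networks with quadratic activation. They found that a denoiser picks up both patches, whereas a classifier picks up only one. The second half of this comparison is a phase transition in $\mathrm{SNR}=\|\mu\|/(\sigma_\xi\sqrt d)$. The classifier learns the signal if $n\cdot\mathrm{SNR}^2\ge\overline C$, and the noise if $n\cdot\mathrm{SNR}^2\le\underline C$.

The two constants are unspecified, and the dimension is assumed to be $\widetilde\Omega(n^7m^5)$. In such a dimension the noise patches are nearly orthogonal, so each one is memorized on its own. This leaves open

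> *where the transition lies, and whether it stays at constant order once the noise patches interact.*

**Notations.** We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ for the operator and nuclear norms. For $u,v\in\mathbb R^n$, let $\bar v=\frac1n\sum_iv_i$, $|v|_n=\|v\|/\sqrt n$ and $\mathrm{Cov}(u,v)=\overline{uv}-\bar u\bar v$. Indices $\pm1$ are shortened to $\pm$. All limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. The constant $C$ may change between lines and may depend on any fixed parameter.

### 1.1 Our main results

The answer is expressed through the function
$$\psi(\rho)=\min_{0<u<1}\Big\{\frac1u+\frac{\rho u}{1-u^2}\Big\}.$$
It satisfies $\psi(0^+)=1$, $\psi(1)=3\sqrt3/2$, and $\psi(\rho)\sim2\sqrt\rho$ as $\rho\to\infty$.

**Theorem 1.1 (Informal).** *Suppose that $d\ge n^{1/2+c}$ and that the network is slightly wider than memorization requires. Let the initialization scale satisfy $\sigma_0^2\|\mu\|^2=\min\{n,d\}^{-b}$ with $b>1$. Then gradient descent fits the training set by the signal above*
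$$n\cdot\mathrm{SNR}^2=\frac{2b}{b-1}\,\psi(n/d),$$
*and by the noise below it.*

This places three limits on improvements of the classification theorem of Han et al. (2025).

- **Dimension.** A transition at constant order persists down to $d=\Omega(n)$ and fails for $d=o(n)$. In the latter regime signal learning needs at least about $16\,d\,\sigma_\xi^4/\|\mu\|^4$ samples. This can be polynomially more than the order $d\,\sigma_\xi^2/\|\mu\|^2$ that a constant threshold predicts.
- **Constants.** Under their own assumptions, $\underline C\le2$ and $\overline C\ge13/6$.
- **Generalization.** They remark that noise learning corresponds to harmful overfitting. This holds in low dimension. Under their assumptions, however, it can fail at arbitrarily small constant values of $n\cdot\mathrm{SNR}^2$.

### 1.2 Related Work

**Signal learning and noise memorization.** Cao et al. (2022) introduced the signal–noise decomposition and located the transition for ReLU$^q$ networks, $q>2$, up to logarithmic factors. Kou et al. (2023) treated ReLU networks. These works, like Han et al. (2025), require $d\gg n^2$. Karhadkar et al. (2024) reached $d=\Omega(n)$ for leaky ReLU networks with the hinge loss. Their argument uses linear separability, and they ask what happens in lower dimension. We are not aware of an earlier exact threshold for the patch model with $d\asymp n$ or $d\ll n$. When $d\ll n$, the labelled noise patches are not linearly separable.

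**Quadratic networks.** Ge et al. (2019) showed that perturbed gradient descent memorizes order $d^2$ points at width $2d+2$. Sarao Mannelli et al. (2020) and Martin et al. (2026) studied teacher–student regression. We instead need the exact rate at which plain gradient descent memorizes random labels, at widths down to about $n/d$.

**Spectral methods.** It is known that training from small initialization starts as a power method (Stöger & Soltanolkotabi, 2021; Lyu et al., 2021). Label-weighted covariance matrices also govern spectral estimators (Lu & Li, 2020; Mondelli & Montanari, 2019), and Montanari & Wang (2026) study thresholds for feature learning in multi-index models. We borrow this viewpoint, and we take the spectral edge for $d\asymp n$ from random matrix theory. Our contribution is to show that the power method remains accurate after the outputs become nonnegligible, down to any fixed loss level.

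## 2 Problem setting

We use the classification setting of Han et al. (2025).

**Definition 2.1 (Data distribution).** Fix orthogonal vectors $\mu_+,\mu_-\in\mathbb R^d$ of common norm $\|\mu\|$. A sample has a uniform label $y\in\{\pm1\}$ and input $x=[\mu_y,\xi]$. The patch $\xi$ is independent of $y$ and has law $\mathcal N(0,\sigma_\xi^2I)$ on the orthogonal complement of $\mu_+,\mu_-$.

**Neural network function.** Let $W_j\in\mathbb R^{d\times m}$ have columns $w_{j,r}$, and set
$$f(W,x)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\big(\langle w_{j,r},\mu_y\rangle^2+\langle w_{j,r},\xi\rangle^2\big).$$
The margin of training sample $i$ is $z_i=y_if(W,x_i)=s_{y_i}+h_i$. Its *signal margin* and *noise margin* are given by
$$s_y=\frac1m\big(\|W_y^\top\mu_y\|^2-\|W_{-y}^\top\mu_y\|^2\big),\qquad h_i=\frac{y_i}m\big(\|W_+^\top\xi_i\|^2-\|W_-^\top\xi_i\|^2\big).$$

**Training objective and algorithm.** The loss on $n$ independent samples is $L(W)=\frac1n\sum_i\ell(z_i)$, where $\ell(z)=\log(1+e^{-z})$. We run $W^{k+1}=W^k-\eta\nabla L(W^k)$ from independent $\mathcal N(0,\sigma_0^2)$ entries.

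## 3 Main results

Write $\kappa=1+n/d$, $N=\min\{n,d-2\}$ and $\lambda=\sigma_\xi^2\frac dn\,\psi(n/d)$.

**Condition 3.1.** *There are constants $c>0$, $b>1$ and $\gamma>0$ such that:*

1. *The dimension satisfies $d\ge n^{1/2+c}$.*
2. *The width satisfies $m\ge\kappa^{1+c}\log^2n$ and $\log m=O(\log n)$.*
3. *The initialization satisfies $\sigma_0^2\|\mu\|^2=N^{-b+o(1)}$.*
4. *The learning rate satisfies $\eta\le mn^{-3}\|\mu\|^{-2}$.*
5. *The signal strength satisfies $n\cdot\mathrm{SNR}^2=(2\gamma+o(1))\,\psi(n/d)$. Equivalently, $\|\mu\|^2/(2\lambda)\to\gamma$.*

The first two items are close to necessary for a transition to exist. The noise part of the network is described by $O(d\min\{d,m\})$ parameters. If this number is $o(n)$, the bound of Warren (1968) on sign patterns shows that it cannot fit random labels. The third item makes the initial outputs small, and the last one defines $\gamma$.

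Fix a loss level $\varepsilon\in(0,\log2)$ and let $z_\varepsilon=\ell^{-1}(\varepsilon)$. Let $T$ be the first iteration with $L(W^T)\le\varepsilon$, and put
$$\zeta=b-\gamma(b-1).$$

**Theorem 3.1 (Exact threshold).** *Assume Condition 3.1 and $\zeta\ne0$. W.h.p., $T=\Theta(\eta^{-1}m\|\mu\|^{-2}\log n)$, and the following holds at iteration $T$.*

- *If $\gamma>b/(b-1)$, that is $\zeta<0$, then*
$$s_\pm=z_\varepsilon+o(1),\qquad\frac1n\sum_i|h_i|=o(1).$$
- *If $\gamma<b/(b-1)$, that is $\zeta>0$, then*
$$s_\pm=N^{-\zeta+o(1)},\qquad\frac1n\sum_i|h_i-z_\varepsilon|=o(1).$$
*In this case, for every constant $K$, we also have $\max_{j,r,y}|\langle w^k_{j,r},\mu_y\rangle|=o(1)$ for all $k\le K\eta^{-1}m\|\mu\|^{-2}\log n$.*

Our conclusions about the noise are averages over the samples, whereas Han et al. (2025) control each sample separately. In return, we obtain the exact constant and need no orthogonality.

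**Theorem 3.2 (Test error).** *Under Condition 3.1, w.h.p. the test error of $W^T$ is*

1. *$o(1)$ if $\zeta<0$;*
2. *$\frac12-o(1)$ if $\zeta>0$ and $dN^{-\zeta}\le n^{1/2-c}$, and in particular if $d\le n$ and $\gamma\le1$;*
3. *$o(1)$ if $0<\zeta<b-1$ and $d\ge n^{1+\zeta+c}$.*

The factor $b/(b-1)$ comes from the initialization. The factor $2\psi(n/d)$ remains even if gradient descent is replaced by exact norm minimization.

**Proposition 3.1 (Minimum norm).** *Under Condition 3.1, w.h.p.*
$$\min\Big\{\frac{\|W\|^2}m:\ z_i\ge1\text{ for all }i\Big\}=\frac{1+o(1)}{\lambda\max\{1,\gamma\}}.$$
*Every minimizer has a $1-o(1)$ fraction of its squared norm in the span of the noise patches if $\gamma<1$, and in the span of the signals if $\gamma>1$.*

**How far the constant-order transition can be improved.** Consider the following two statements.

- **(S)** Some iterate $k=O(\eta^{-1}m\|\mu\|^{-2}\log n)$ has $\max_r|\langle w^k_{j,r},\mu_j\rangle|\ge2$ for both $j$.
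- **(N)** Some iterate has $L(W^k)\le0.1$ and $\max_{j,r,y}|\langle w^k_{j,r},\mu_y\rangle|=o(1)$.

Theorem 3.2 of Han et al. (2025) asserts (S) for $n\cdot\mathrm{SNR}^2\ge\overline C$ and (N) for $n\cdot\mathrm{SNR}^2\le\underline C$. The horizon in (S) is the one in their proof; their statement hides the logarithm.

**Corollary 3.1 (Lower bounds).**

1. *Assume items 1–4 of Condition 3.1 and $d=o(n)$. Then (S) fails w.h.p. at $n\cdot\mathrm{SNR}^2=3\sqrt{n/d}$. Hence no constant $\overline C$ is valid.*
2. *Under the assumptions of Han et al. (2025), any valid constants satisfy $\underline C\le2$ and $\overline C\ge13/6$.*
3. *For each constant $\chi\in(0,2]$ there are instances satisfying their assumptions, with $n\cdot\mathrm{SNR}^2=\chi$, in which w.h.p. an iterate witnessing (N) has test error $o(1)$.*

**Remark 3.1.** Their diffusion theorem also needs $d=\Omega(n)$, for a simpler reason. It asserts that a neuron has comparable nonzero inner products with all the noise patches. For fixed $K$, the sets $\{\xi:1\le|\langle w,\xi\rangle|\le K\}$ have VC dimension $O(d)$ and Gaussian measure bounded away from one. By uniform convergence, w.h.p. none of them contains all $n$ patches when $d=o(n)$.

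## 4 Proof overview

Let $g_i=-\ell'(z_i)$, and measure time by a clock $\tau$ that runs at speed $\bar g$. If all $g_i$ were equal, the noise part of $W_j$ would evolve by $e^{j\tau M}$, where
$$M=\frac1n\sum_iy_i\xi_i\xi_i^\top.$$
The spectral edge of $M$ is $\lambda$, which we normalize to one. The squared norm of the signal part would then be about $\sigma_0^2e^{2\gamma\tau}$. That of the noise part would be about $\sigma_0^2Ne^{2\tau}$, because $N^{1-o(1)}$ directions grow at nearly the top rate. Comparing the times at which they reach constant order gives the threshold.

The difficulty is that the $g_i$ are not equal. When $d\ll n$, reweighting the samples can change $M$ by $\sqrt{n/d}$ times its own norm. We use instead the sign of the perturbation. Since $g_i$ decreases in $z_i$, unequal margins *slow* the growth of the norm, by an amount proportional to $\mathcal C=-\mathrm{Cov}(g,z)\ge0$.

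### 4.1 Signal learning

**First stage.** While the weights are small, so is $\int\mathcal C\,d\tau$. The two signals therefore grow together, and the noise grows no faster than the edge of $M$ allows.

**Second stage.** Once the signals carry almost all of the norm, they keep it. Their product grows at rate $2\gamma$, and the total squared norm cannot grow appreciably faster.

### 4.2 Noise memorization

We compare the noise part of $W_j$ with the unit-norm direction $R_j(\tau)$ produced by the power method. Symmetry and concentration show that the network $(R_+,R_-)$ gives almost the same margin to every sample (Lemma A.2). We also show that any reweighting acts on $R_j$ as a multiple of the identity, up to a controlled error (Lemma A.3).

This multiple of the identity may be large, but it stretches $W_+$ and shrinks $W_-$ at equal rates. We therefore follow the *product* of the two coefficients along $R_+$ and $R_-$, in which it cancels. The remaining error is absorbed by $\mathcal C$.

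## 5 Conclusion

The choice that a quadratic classifier makes between signal and noise is decided by the spectral edge of the label-weighted noise covariance. The constant-order law of Han et al. (2025) is the high-dimensional form of this rule, and it ends at $d\asymp n$. Our analysis of the dynamics covers fixed loss levels and excludes the boundary $\zeta=0$. It remains open whether longer training moves the threshold of gradient descent to the minimum-norm value $2\psi(n/d)$.

## References

- G. Anderson, A. Guionnet and O. Zeitouni. *An Introduction to Random Matrices.* Cambridge University Press, 2010.
- Y. Cao, Z. Chen, M. Belkin and Q. Gu. Benign overfitting in two-layer convolutional neural networks. *NeurIPS*, 2022.
- A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.
- Z. Fan and I. Johnstone. Tracy–Widom at each edge of real covariance and MANOVA estimators. *Ann. Appl. Probab.*, 2022. arXiv:1707.02352.
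- R. Ge, R. Wang and H. Zhao. Mildly overparametrized neural nets can memorize training data efficiently. arXiv:1909.11837, 2019.
- A. Han, W. Huang, Y. Cao and D. Zou. On the feature learning in diffusion models. *ICLR*, 2025. arXiv:2412.01021.
- K. Karhadkar, E. George, M. Murray, G. Montúfar and D. Needell. Benign overfitting in leaky ReLU networks with moderate input dimension. arXiv:2403.06903, 2024.
- Y. Kou, Z. Chen, Y. Chen and Q. Gu. Benign overfitting in two-layer ReLU convolutional neural networks. *ICML*, 2023.
- Y. M. Lu and G. Li. Phase transitions of spectral initialization for high-dimensional non-convex estimation. *Information and Inference*, 2020.
- K. Lyu, Z. Li, R. Wang and S. Arora. Gradient descent on two-layer nets: margin maximization and simplicity bias. *NeurIPS*, 2021.
- S. Martin, G. Biroli and F. Bach. High-dimensional analysis of gradient flow for extensive-width quadratic neural networks. arXiv:2601.10483, 2026.
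- M. Mondelli and A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.*, 2019.
- A. Montanari and Z. Wang. Phase transitions for feature learning in neural networks. arXiv:2602.01434, 2026.
- S. Sarao Mannelli, E. Vanden-Eijnden and L. Zdeborová. Optimization and generalization of shallow neural networks with quadratic activation functions. *NeurIPS*, 2020.
- J. Silverstein and Z. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.*, 1995.
- J. Silverstein and S. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.*, 1995.
- D. Stöger and M. Soltanolkotabi. Small random initialization is akin to spectral learning. *NeurIPS*, 2021.
- R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
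- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.

## Appendix A. Preliminary lemmas

Replacing $(x,W,\eta)$ by $(x/a,aW,a^2\eta)$ preserves the dynamics, so we assume $\lambda=1$. Put $\gamma_n=\|\mu\|^2/2\to\gamma$. Since $\psi(n/d)\asymp\sqrt\kappa$, we have
$$\sigma_\xi^2\asymp\frac n{d\sqrt\kappa},\qquad\sigma_0^2=N^{-b+o(1)},\qquad N\asymp\frac n\kappa,\qquad\kappa\le\sqrt n\le N.$$
Decreasing $c$ weakens our hypotheses. We may thus assume $c\le1/10$, and $c<\zeta$ whenever $\zeta>0$. By passing to subsequences, we may also assume $n/d\to\rho\in[0,\infty]$. Define
$$\nu=\kappa^{-c/2}(\log n)^{-1/2}\ge n^{-c/4-o(1)},\qquad B=\log^{1/4}(e\kappa).$$
For every constant $C$, we have $e^{CB^2}=n^{o(1)}$ and $e^{CB^2}\nu\to0$.

Identify the complement of the signals with $\mathbb R^{d'}$, where $d'=d-2$. Write $\xi_i=\sigma_\xi G_i$, and let $G$ have rows $G_i^\top$. Let $\Pi$ be the projection onto the span of the $\xi_i$, which has rank $N$ almost surely. Put
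$$M(v)=\frac1n\sum_iv_iy_i\xi_i\xi_i^\top,\qquad M=M(\mathbf 1),\qquad\Sigma=\frac1n\sum_i\xi_i\xi_i^\top,\qquad U_j=m^{-1/2}\Pi W_j.$$

We use three standard estimates (Vershynin, 2018).

- **(F1)** Let $\Gamma$ be a $p\times q$ standard Gaussian matrix. With probability at least $1-2e^{-t^2/2}$, its singular values are within $\sqrt{\min\{p,q\}}+t$ of $\sqrt{\max\{p,q\}}$. For fixed $A$, the bound $\|A\Gamma\|_{\rm op}\le\|A\|+\|A\|_{\rm op}(\sqrt q+t)$ holds with the same probability.
- **(F2)** For fixed $u$, Bernstein's inequality and a net give $\mathbb E\|\sum_iu_i(G_iG_i^\top-I)\|_{\rm op}\le C(\sqrt d\,\|u\|+d\,\|u\|_\infty)$.
- **(F3)** Condition on the data and let $A=\Pi A\Pi$ be symmetric. By the Hanson–Wright inequality, with probability at least $1-n^{-10}$,
$$\big|\sigma_0^{-2}\langle U_j^0,AU_j^0\rangle-\operatorname{tr}A\big|\le C\|A\|\sqrt{\log n/m}.$$

### A.1 The spectral edge

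**Lemma A.1.** *W.h.p.,*
$$|\bar y|\le\sqrt{\tfrac{\log n}n},\qquad\max_i\|\xi_i\|^2\le\frac{Cn}{\sqrt\kappa},\qquad\|\Sigma-\sigma_\xi^2I\|_{\rm op}\le C,\qquad\|M\|_{\rm op}\le1+o(1).\tag{1}$$
*In particular, $\|\Sigma\|_{\rm op}\le C\sqrt\kappa$. Moreover, for each $a\in(0,1)$ there is $c_a>0$ such that w.h.p. both $M$ and $-M$ have at least $c_aN$ eigenvalues above $1-a$.*

*Proof.* The first three bounds follow from Hoeffding's inequality and (F1). For the rest, write $M=G^\top YG/(d\,\psi(n/d))$ with $Y=\operatorname{diag}(y)$. Note that $M$ and $-M$ have the same law.

*Case $\rho=0$.* Here $GG^\top=d(I+o(1))$ in operator norm. The nonzero eigenvalues of $G^\top YG$ are those of $(GG^\top)^{1/2}Y(GG^\top)^{1/2}=d(Y+o(1))$. Since $\psi(n/d)\to1$, the claims follow.

*Case $0<\rho<\infty$.* Condition on $y$. We use three published results. First, the empirical spectral law of $G^\top YG/d'$ converges to a generalized Marchenko–Pastur law (Silverstein & Bai, 1995). Second, w.h.p. all eigenvalues lie within any fixed distance of the support of its finite-$n$ version (Fan & Johnstone, 2022, Section 2). Third, the right endpoint of that support is the minimum over $0<u<1$ of
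$$\frac1u+\frac1{d'}\sum_i\frac{y_i}{1-uy_i}=\frac1u+\frac n{d'}\cdot\frac{u+\bar y}{1-u^2},$$
and the limiting law obeys the same rule with $(n/d',\bar y)$ replaced by $(\rho,0)$ (Silverstein & Choi, 1995; Fan & Johnstone, 2022, Section 2). All three results allow $Y$ to have entries of both signs. The endpoints converge to $\psi(\rho)$, and the limiting law has positive mass above $(1-a/2)\psi(\rho)$. This gives both claims.

*Case $\rho=\infty$.* Remove $n|\bar y|$ rows to balance the classes. By (F1), this changes $G^\top YG$ by $O(d+\sqrt{n\log n})=o(\sqrt{nd})$ in operator norm. Let $G_\pm$ be the two remaining blocks. The matrices $A_\pm=(G_+\pm G_-)/\sqrt2$ are independent and standard Gaussian, and
$$G_+^\top G_+-G_-^\top G_-=A_+^\top A_-+A_-^\top A_+.$$
Take the polar decomposition $A_+=OP$. Then $P=\sqrt{n/2}\,(I+o(1))$, and $\Gamma=O^\top A_-$ is a $d'\times d'$ standard Gaussian matrix. Since $d\,\psi(n/d)\sim2\sqrt{nd}$, we obtain $M=(\Gamma+\Gamma^\top)/\sqrt{8d}+o(1)$ in operator norm. The norm of this GOE matrix tends to one, and its spectral law tends to the semicircle on $[-1,1]$ (Anderson et al., 2010). ∎

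### A.2 The power method equalizes the margins

For $\tau\ge0$, define
$$R_j=\frac{e^{j\tau M}U_j^0}{\|e^{j\tau M}U_j^0\|},\qquad\alpha_j=\langle R_j,jMR_j\rangle,\qquad\beta=\max_j\|(jM-I)R_j\|.$$
Then $dR_j/d\tau=(jM-\alpha_j)R_j$ and $|\alpha_j-1|\le\beta\le3$. The margins of this reference network are
$$\vartheta_i=y_i\big(\|R_+^\top\xi_i\|^2-\|R_-^\top\xi_i\|^2\big),$$
and their average is $\bar\vartheta=\alpha_++\alpha_-$.

**Lemma A.2.** *W.h.p., $\|U_j^0\|^2=\sigma_0^2N(1+O(n^{-1/5}))$, and uniformly over $0\le\tau\le b\log n$:*

1. *$\beta=o(1)$ if $\tau\ge\sqrt{\log n}$;*
2. *$|\alpha_+-\alpha_-|=O(n^{-1/5})$;*
3. *$\max_i|\vartheta_i-\bar\vartheta|=O(\nu)$;*
4. *$\max_i\|R_j^\top\xi_i\|^2\le C\sqrt\kappa$ and $\|R_j\|_{\rm op}^2\le C/(\kappa\log^2n)$.*

*Proof.* The estimate for $U_j^0$ is (F3) with $A=\Pi$. Since $\|dR_j/d\tau\|\le3$, it suffices to treat a grid of times with spacing $n^{-3}$. All failure probabilities below allow a union bound over this grid and over pairs of samples.

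Let $\mathcal G$ be the set of datasets satisfying (1), with a fixed sequence in place of $o(1)$. Put $\Phi_j=e^{2\tau(jM-I)}$ and $\omega_j=\operatorname{tr}(\Pi\Phi_j)$. Lemma A.1 gives $\omega_j\ge c_aNe^{-2a\tau}$ for every fixed $a$. Hence
$$\|\Phi_j\|_{\rm op}\le n^{o(1)},\qquad\omega_j\ge Nn^{-o(1)}.\tag{2}$$
The first bound holds throughout $\mathcal G$. For two datasets in $\mathcal G$, the identity $e^A-e^{\tilde A}=\int_0^1e^{uA}(A-\tilde A)e^{(1-u)\tilde A}du$ gives
$$\|\Phi_j-\tilde\Phi_j\|_\diamond\le n^{o(1)}\|M-\tilde M\|_\diamond,\qquad\diamond\in\{{\rm op},*\}.\tag{3}$$

We use the following symmetry principle twice. Suppose that, on $\mathcal G$, a function $F$ is either $\Lambda$-Lipschitz in $G$ with the labels fixed, or $\Lambda/\sqrt n$-Lipschitz in the Hamming distance on samples. Let $\pi$ preserve $\mathcal G$ and the corresponding law. Then $|F-F\circ\pi|\le2\Lambda\log n$ on $\mathcal G$, outside an event of probability $4e^{-(\log^2n)/2}$. To see this, extend $F$ to the whole space with the same Lipschitz constant. By Gaussian concentration or McDiarmid's inequality, the extension and its composition with $\pi$ concentrate around the same mean.

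*Proof of item 1.* The function $\log\|e^{j\tau M}U_j^0\|^2$ is convex in $\tau$, with derivative $2\alpha_j$. Together with (F3), this gives
$$2\tau(\alpha_j-1)\ge\log\frac{\omega_j}{2N}\ge\log\frac{c_a}2-2a\tau.$$
Since $a$ is arbitrary, $\alpha_j\ge1-o(1)$ for $\tau\ge\sqrt{\log n}$. Now use $\|(jM-I)R_j\|^2\le\|M\|_{\rm op}^2-2\alpha_j+1$.

*Proof of item 2.* Let $S_j$ be one of $I$, $jM$ and $\Sigma-\sigma_\xi^2I$. Between two datasets in $\mathcal G$, each changed sample moves $M$ and $\Sigma$ by $O(\kappa^{-1/2})$ in nuclear norm. By (3), $\operatorname{tr}(S_+\Phi_+)$ is therefore $n^{o(1)}\kappa^{-1/2}$-Lipschitz in the Hamming distance. Flipping all labels turns it into $\operatorname{tr}(S_-\Phi_-)$, so the two traces differ by at most $n^{o(1)}\sqrt N$.

Inserting $\Pi$ changes both traces by the same amount, because $M$ and $\Sigma$ vanish on $\ker\Pi$. By (F3) and (2),
$$\langle R_j,S_jR_j\rangle=\operatorname{tr}(S_j\Pi\Phi_j)/\omega_j+O(N^{-1/2+o(1)}).$$
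The three choices of $S_j$ now give item 2, and also
$$\overline{y\vartheta}=\langle R_+,\Sigma R_+\rangle-\langle R_-,\Sigma R_-\rangle=O(n^{-1/5}).\tag{4}$$

*Proof of items 3 and 4.* Fix the labels and let $F_i=\xi_i^\top\Phi_j\xi_i$. On $\mathcal G$,
$$\|M-\tilde M\|_{\rm op}\le C\sigma_\xi\kappa^{1/4}n^{-1/2}\|G-\tilde G\|.$$
By (1) and (3), $F_i$ has Lipschitz constant at most
$$n^{o(1)}\sigma_\xi\sqrt n\,\kappa^{-1/4}\le n^{o(1)}N\sqrt{\kappa/d}\le Nn^{-c+o(1)}.$$
If $y_i=y_l$, swapping $\xi_i$ and $\xi_l$ turns $F_i$ into $F_l$. Thus $F_i/\omega_j$ varies by $o(\nu)$ within each class. Its average over all samples is $\operatorname{tr}(\Sigma\Phi_j)/\omega_j\le C\sqrt\kappa$, and each class contains at least a third of the samples. Hence $\max_iF_i/\omega_j\le C\sqrt\kappa$.

By (F3),
$$\|R_j^\top\xi_i\|^2=\big(1+O(\sqrt{\log n/m})\big)F_i/\omega_j.$$
This proves the first bound in item 4. Since $\sqrt{\kappa\log n/m}\le\nu$, it also shows that $\vartheta_i$ varies by $O(\nu)$ within each class. The two class means differ by $2\,\overline{y\vartheta}+O(|\bar y|\sqrt\kappa)$, which is $O(n^{-1/5})$ by (4). This proves item 3.

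Finally, (F1) with $A=\Pi\Phi_j^{1/2}$ gives $\|R_j\|_{\rm op}^2\le C/m+n^{o(1)}/N$. Since $\kappa/N=O(n^{-2c})$, item 4 follows. ∎

### A.3 Reweighting the samples

**Lemma A.3.** *W.h.p., for all $\tau\le b\log n$, all $v\in\mathbb R^n$ and all matrices $E$ with $\langle E,R_j\rangle=0$,*
$$|\langle E,M(v)R_j\rangle|\le CB\,|v|_n\|E\|.$$

*Proof.* We always have $\|M(v)R_j\|\le\|\Sigma\|_{\rm op}^{1/2}|v|_n\max_i\|R_j^\top\xi_i\|\le C\sqrt\kappa\,|v|_n$. This settles the case $\rho<\infty$.

Let $\rho=\infty$. Then $\sigma_\xi^2\asymp\sqrt{n/d}$ and $\max_i\|R_j^\top G_i\|\le C$. Write $D_u=\operatorname{diag}(u)$. Since $E\perp R_j$, it suffices to find, for each unit vector $u$, a scalar $a$ such that
$$\|(G^\top D_uG-aI)R_j\|\le CB\sqrt d.\tag{5}$$
Put $l=\lceil d/B^2\rceil$, and let $G_S$ consist of the rows indexed by $S$. By (F1) and a union bound, the event
$$\mathcal H:\qquad\max_{|S|\le l}\|G_S\|_{\rm op}^2\le C\big(d+l\log(en/l)\big)\le CB^2d$$
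holds w.h.p. We split $u$ into its $l$ largest coordinates in absolute value and the rest. On $\mathcal H$, the first part contributes at most $\|G_S\|_{\rm op}\max_i\|R_j^\top G_i\|\le CB\sqrt d$ to (5).

The second part lies in $\mathcal U=\{u:\|u\|\le1,\ \|u\|_\infty\le l^{-1/2}\}$. For $u\in\mathcal U$, let
$$\Psi_u(G)=\sup_R\|(G^\top D_uG-(\operatorname{tr}D_u)I)R\|,$$
where the supremum is over all $R$ with $\|R\|\le1$ and $\|R\|_{\rm op}^2\le C/(\kappa\log^2n)$. By (F2), $\mathbb E\Psi_u\le CB\sqrt d$.

The vector $(lu_i^2)_i$ is a convex combination of indicators of sets of size at most $l$. Hence $\|D_uG\|_{\rm op}^2\le CB^2d/l\le C\log n$ on $\mathcal H$. The identity
$$G^\top D_uG-\tilde G^\top D_u\tilde G=(D_uG)^\top(G-\tilde G)+(G-\tilde G)^\top D_u\tilde G$$
then shows that $\Psi_u$ is $C(\kappa\log n)^{-1/2}$-Lipschitz on $\mathcal H$. A Lipschitz extension of this restriction has median at most $CB\sqrt d$. Since $d\kappa\ge n$, Gaussian concentration gives
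$$\mathbb P\big(\mathcal H\cap\{\Psi_u>C'B\sqrt d\}\big)\le e^{-4n\log n}$$
for a large enough constant $C'$.

The set $\mathcal U$ has an $n^{-2}$-net of size at most $e^{3n\log n}$. On $\mathcal H$, the map $u\mapsto\Psi_u$ is $CB^2d\sqrt n$-Lipschitz. A union bound over the net therefore gives $\sup_{u\in\mathcal U}\Psi_u\le CB\sqrt d$ w.h.p. Together with item 4 of Lemma A.2, this proves (5). ∎

## Appendix B. Training dynamics

### B.1 Useful lemmas

Let $V_j$ be the projection of $m^{-1/2}W_j$ onto the span of all training patches. The rest of $W_j$ never moves and does not affect the training loss. Put
$$p_j=\frac{\|V_j^\top\mu_j\|}{\|\mu\|},\qquad q_j=\frac{\|V_{-j}^\top\mu_j\|}{\|\mu\|},\qquad P=\sum_j(p_j^2+q_j^2).$$
Writing $U=(U_+,U_-)$ and $V=(V_+,V_-)$, we have $\|V\|^2=\|U\|^2+P$ and $s_j=2\gamma_n(p_j^2-q_j^2)$. For any weights, $|\bar z|\le C\|V\|^2$ and
$$\bar z\le\|M\|_{\rm op}\|U\|^2+\gamma_n(1+|\bar y|)(p_+^2+p_-^2).\tag{6}$$

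With $\theta=2\eta/m=O(n^{-3})$ and $g_i=-\ell'(z_i)$, gradient descent reads
$$V_j^{k+1}=\big(I+j\theta H(g^k)\big)V_j^k,\qquad H(v)=M(v)+\frac1n\sum_iv_iy_i\mu_{y_i}\mu_{y_i}^\top.$$
In particular, $p_j$ increases and $q_j$ decreases. W.h.p. both start at $(1+o(1))\sigma_0$. We place iterate $k$ at time $t=k\theta$ and interpolate linearly. From now on, $z$, $g$ and $L$ are evaluated along this path.

**Lemma B.1.** *Fix a constant $K$. W.h.p., for $t\le K\log n$ between consecutive iterates,*
$$\dot V_j=(jH(g)+\Delta_j)V_j,\qquad\|\Delta_j\|_{\rm op}\le1/n,$$
*where $\Delta_j$ preserves each signal direction and the noise span. Moreover, $L(0)=\log2+o(1)$, and $L(t)\le L(t')+o(1)$ whenever $t'\le t\le K\log n$.*

*Proof.* We have $\|H(v)\|_{\rm op}\le C\sqrt\kappa\,\|v\|_\infty$ and $\sum_j\langle V_j,jH(v)V_j\rangle=\overline{vz}$. Since $g_iz_i\le1/2$,
$$\|V^{k+1}\|^2\le(1+C\theta^2\kappa)\|V^k\|^2+\theta.$$
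Thus $\|V\|^2=O(\log n)$. By (1), each $z_i$ then moves by $O(n\theta\log n)$ within one step. On that step,
$$\dot V_j=jH(g^k)\big(I+j(t-k\theta)H(g^k)\big)^{-1}V_j.$$
This has the stated form, with $\|\Delta_j\|_{\rm op}\le C\theta(\kappa+n\sqrt\kappa\log n)\le1/n$.

Since $\nabla_{V_j}L=-2jH(g)V_j$, we obtain $\dot L\le\|V\|^2/(2n^2)$, which gives the last claim. Given the data, $h_i(0)$ has mean zero and variance $4\sigma_0^4\|\xi_i\|^4/m\le C\sigma_0^4N^2\kappa/m=o(1)$. Also $s_\pm(0)=o(1)$, so $L(0)=\log2+o(1)$. ∎

Put $\delta_i=g_i-\bar g$ and
$$\mathcal C=-\mathrm{Cov}(g,z)=\frac1n\sum_i\big(\ell'(z_i)-\ell'(\bar z)\big)(z_i-\bar z).$$
Since $0\le\ell''\le1/4$,
$$\mathcal C\ge4|\delta|_n^2,\qquad0\le L-\ell(\bar z)\le\mathcal C.\tag{7}$$

We next bound $\bar g$ from below. Since $\ell(z)\ge\max\{-z,0\}$ and $L\le1$, the average of $\max\{z_i,0\}$ is at most $\bar z+1$. The function $-\ell'$ is decreasing, and it is convex on $[0,\infty)$. Hence $\bar g\ge-\ell'(\bar z+1)$, which is bounded below while $\|V\|=O(1)$.

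We can therefore use the clock $\tau=\int_0^t\bar g\,dt\asymp t$, and we write a prime for $d/d\tau$. As long as $\|V\|=O(1)$ and $\tau\le b\log n$, Lemma B.1 gives
$$(\|V\|^2)'=2\bar z-2\mathcal C/\bar g+O(\|V\|^2/n),\tag{8}$$
$$(\log p_j)'=\gamma_n\big(1+j\bar y+j\,\overline{y\delta}/\bar g\big)+O(1/n),\tag{9}$$
$$U_j'=jMU_j+jM(\delta)U_j/\bar g+O(\|U_j\|/n).\tag{10}$$

**Lemma B.2.** *Suppose that on $[0,\tau^*]$, with $\tau^*\le b\log n$, we have $\|V\|=O(1)$ and $\int\mathcal C\,d\tau=o(1)$. Suppose also that $\bar z=Z+o(1)$ uniformly, where $Z$ is $O(1)$-Lipschitz, $Z(0)=o(1)$ and $Z(\tau^*)=z_\varepsilon+1$. Then iterate $T$ lies in this interval, and there $Z=z_\varepsilon+o(1)$ and $\frac1n\sum_i|z_i-z_\varepsilon|=o(1)$.*

*Proof.* By (7), $L\ge\ell(Z)-o(1)$. Each $\tau$ is within $o(1)$ either of zero or of an earlier time at which $\mathcal C=o(1)$. By (7) and the near monotonicity of $L$, it follows that $L\le\ell(Z)+o(1)$. Consecutive iterates are $o(1)$ apart in $\tau$, so $Z=z_\varepsilon+o(1)$ at $T$.

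Since $\bar z$ is bounded,
$$\ell(z)-\ell(\bar z)-\ell'(\bar z)(z-\bar z)\ge C^{-1}\min\{|z-\bar z|,|z-\bar z|^2\}.$$
Averaging this over the samples and using $L-\ell(\bar z)=o(1)$ proves the last claim. ∎

### B.2 Signal learning

We prove Theorem 3.1 for $\zeta<0$, in which case $\gamma>1$. Put
$$Q=2p_+p_-,\qquad D=\|V\|^2-Q=\|U\|^2+q_+^2+q_-^2+(p_+-p_-)^2.$$
Summing (9) over $j$ gives $(\log Q)'=2\gamma_n+O(1/n)$, so $Q=(2+o(1))\sigma_0^2e^{2\gamma_n\tau}$. While $\|V\|=O(1)$, this forces $2\tau\le(b/\gamma+o(1))\log N$.

**First stage.** Run until $\|V\|^2=\log^{-3}n$. Integrating (8) gives $\int\mathcal C\,d\tau=O(\log^{-2}n)$. By (7) and the Cauchy–Schwarz inequality, $\int|\delta|_n\,d\tau=o(1)$. Then (9) gives $p_+/p_-=1+o(1)$, so $p_+^2+p_-^2=(1+o(1))Q$.

Now (6) and (8) imply $D'\le(2+o(1))D+o(1)Q$. Since $\gamma>1$ and $D(0)=O(\sigma_0^2N)$,
$$D\le C\sigma_0^2Ne^{(2+o(1))\tau}+o(Q)\le N^{\zeta/\gamma+o(1)}+o(Q).$$
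Thus $D=o(Q)$ at the end of this stage.

**Second stage.** Continue until $\gamma Q=z_\varepsilon+1$ or $D=Q$. By (6), $\bar z\le\gamma_n(1+|\bar y|)\|V\|^2$. Hence (8) gives
$$(D/Q)'+2\mathcal C/Q\le C(|\bar y|+1/n).$$
The right side has integral $o(1)$. Therefore $D=o(Q)$ throughout, $\int\mathcal C\,d\tau=o(1)$, and the stage ends with $\gamma Q=z_\varepsilon+1$.

In both stages, $s_\pm=\gamma Q+o(1)$ and $\|U\|=o(1)$, so $\bar z=\gamma Q+o(1)$. Lemma B.2 with $Z=\gamma Q$ gives the claims about the margins. At iterate $T$ we have $Q=\Theta(1)$, so $\tau=\Theta(\log n)$. This gives the order of $T$. ∎

### B.3 Noise memorization

We prove Theorem 3.1 for $\zeta>0$. Write $U_j=x_jR_j+E_j$ with $\langle E_j,R_j\rangle=0$, and now put
$$Q=2x_+x_-,\qquad D=\|U\|^2-Q=(x_+-x_-)^2+\|E_+\|^2+\|E_-\|^2.$$
Initially $Q=N^{1-b+o(1)}$, $D/Q=O(n^{-2/5})$ and $P/Q=O(1/N)$. Let $\tau^*$ be the first time at which
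$$Q=z_\varepsilon+1,\qquad D=\nu Q,\qquad P=\nu Q,\qquad\text{or}\qquad\tau=b\log n.$$
We work on $[0,\tau^*]$ and rule out the last three alternatives.

**Growth along the power method.** Let $e_j=\langle E_j,jMR_j\rangle$, so that $|e_j|\le\beta\|E_j\|$. By (10) and the equation for $R_j$,
$$x_j'=\alpha_jx_j+2e_j+\frac j{\bar g}\Big(x_j\langle R_j,M(\delta)R_j\rangle+\langle E_j,M(\delta)R_j\rangle\Big)+O(\sqrt Q/n).$$
Since $\sum_jj\langle R_j,M(\delta)R_j\rangle=\overline{\delta\vartheta}$, this gives
$$Q'=(\alpha_++\alpha_-)Q+4(x_-e_++x_+e_-)+\Gamma/\bar g+O(Q/n),\tag{11}$$
where
$$\Gamma=Q\,\overline{\delta\vartheta}+2\sum_jj\,x_{-j}\langle E_j,M(\delta)R_j\rangle.$$
We have $\bar\delta=0$. Item 3 of Lemma A.2 and Lemma A.3 therefore imply
$$|\Gamma|\le C|\delta|_n\big(\nu Q+B\sqrt{QD}\big).\tag{12}$$
In particular $\Gamma=o(Q)$, and so $(\log Q)'=2+O(\beta)+o(1)$. By item 1 of Lemma A.2,
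$$Q=N^{1-b+o(1)}e^{2\tau},\qquad Q(\tau_1)\le e^{-(\tau_2-\tau_1)}Q(\tau_2)\quad\text{for }\sqrt{\log n}\le\tau_1\le\tau_2.\tag{13}$$
It follows that $\int Q\,d\tau=O(1)$ and $2\tau^*\le(b-1+o(1))\log N$. This rules out the fourth alternative.

**Deviation from the power method.** By (10),
$$(\|U\|^2)'=2\bar h+2\,\mathrm{Cov}(g,h)/\bar g+O(Q/n),$$
where
$$\bar h=\sum_j\big(\alpha_jx_j^2+2x_je_j+\langle E_j,jME_j\rangle\big).\tag{14}$$
Subtracting (11) yields
$$\begin{aligned}D'={}&2(x_+-x_-)(\alpha_+x_+-\alpha_-x_-)+4(x_+-x_-)(e_+-e_-)+2\sum_j\langle E_j,jME_j\rangle\\&+\big(2\,\mathrm{Cov}(g,h)-\Gamma\big)/\bar g+O(Q/n).\end{aligned}$$
By item 2 of Lemma A.2, the first line is at most $(2\|M\|_{\rm op}+C\beta)D+Cn^{-1/5}Q$.

For the second line, $|s_\pm|\le C\nu Q$ gives $\mathrm{Cov}(g,h)\le-\mathcal C+C|\delta|_n\nu Q$. Combining this with (12) and (7),
$$2\,\mathrm{Cov}(g,h)-\Gamma\le-2\mathcal C+C\sqrt{\mathcal C}\big(\nu Q+B\sqrt{QD}\big)\le-\mathcal C+C\nu^2Q^2+CB^2QD.$$
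We conclude that
$$D'+\mathcal C\le\big(2+o(1)+C\beta+CB^2Q\big)D+C\big(n^{-1/5}Q+\nu^2Q^2\big).\tag{15}$$
The leading rate $2$ cancels on dividing by $Q$:
$$(D/Q)'\le\big(o(1)+C\beta+CB^2Q\big)(D/Q)+C\big(n^{-1/5}+\nu^2Q\big).$$

We apply Grönwall's inequality. The amplification factor between times $\tau_1\le\tau_2$ is always at most $n^{o(1)}$. If $\tau_1\ge\sqrt{\log n}$, it is also at most $e^{CB^2}e^{(\tau_2-\tau_1)/2}$. We use the second bound and (13) for the source $\nu^2Q$ after time $\sqrt{\log n}$, and the first bound for everything else. This gives
$$D/Q\le n^{o(1)}\big(n^{-1/5}+\nu^2N^{1-b}\big)+Ce^{CB^2}\nu^2=o(\nu),$$
which rules out the second alternative. Integrating (15) also gives $\int\mathcal C\,d\tau=O(B^2\nu)=o(1)$.

**Growth of the signal.** By (7) and the Cauchy–Schwarz inequality, $\int|\delta|_n\,d\tau=o(\log n)$. Hence (9) gives $p_j^2=N^{-b+o(1)}e^{2\gamma\tau}$. Since $q_j$ decreases, the bound on $\tau^*$ implies
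$$P/Q\le N^{-1+o(1)}e^{2(\gamma-1)\tau}\le N^{-\min\{1,\zeta\}+o(1)}=o(\nu).$$
This rules out the third alternative, so $Q(\tau^*)=z_\varepsilon+1$.

**Reaching the loss level.** Throughout the interval, either $\beta=o(1)$ or $Q=o(1)$. Thus (14) gives $\bar z=Q+o(1)$, and Lemma B.2 applies with $Z=Q$. At iterate $T$, (13) gives $2\tau=(b-1+o(1))\log N$. Consequently $p_j^2=N^{-\zeta+o(1)}$, which is much larger than $q_j^2$. The claims about $T$, $s_\pm$ and $h_i$ follow.

For the last claim, apply what we have proved at a small loss level $\varepsilon'$. After this level is reached, $\bar g\le L\le\varepsilon'+o(1)$. Lemma B.1 gives $\frac d{dt}\log p_j\le2\gamma_n\bar g+1/n$. The stated horizon is $t\le K\gamma_n^{-1}\log n$, so $p_j$ gains a further factor of at most $n^{2K\varepsilon'+o(1)}$. For small enough $\varepsilon'$, it stays polynomially small.

Each $\langle w_{j,r},\mu_j\rangle$ equals its initial value times $p_j/p_j(0)$, and each $|\langle w_{j,r},\mu_{-j}\rangle|$ decreases. W.h.p. all the initial values are $O(\sigma_0\sqrt{\log n})$. This completes the proof of Theorem 3.1. ∎

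## Appendix C. Consequences

### C.1 Test error

*Proof of Theorem 3.2.* Let $A$ be the compression of $(W_+W_+^\top-W_-W_-^\top)/m$ to $\mathbb R^{d'}$ at iteration $T$, and let $\varphi=\xi^\top A\xi$. A fresh sample has margin $s_y+y\varphi$. When $n<d'$, we have $\sigma_\xi^2\le n/d$. Separating the trained and untrained parts of the weights then gives
$$\mathbb E_\xi|\varphi|\le\sigma_\xi^2\big(\|U\|^2+C\sigma_0^2d\big)\le\frac nd\|U\|^2+n^{1-b+o(1)}.\tag{16}$$

*Item 1.* Here $s_\pm\to z_\varepsilon>0$ and $\|U\|=o(1)$. By Markov's inequality it suffices to show that $\mathbb E_\xi|\varphi|=o(1)$. If $n<d'$, this is (16). Otherwise $\|A\|_*\le\|U\|^2$. The labels are random signs independent of the noise, so symmetrization, contraction and (F2) give
$$\mathbb E\sup_{\|S\|_*\le1}\Big(\mathbb E_\xi|\xi^\top S\xi|-\frac1n\sum_i|\xi_i^\top S\xi_i|\Big)\le C\,\mathbb E\|M\|_{\rm op}=O(1).$$
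Hence $\mathbb E_\xi|\varphi|\le\frac1n\sum_i|h_i|+O_{\mathbb P}(1)\|U\|^2$, which tends to zero in probability.

*Item 2.* Since $s_\pm>0$, the test error equals $\frac12-\frac12\mathbb P(-s_+<\varphi<s_-)$. We have $\langle A,M\rangle=\bar h=z_\varepsilon+o(1)$ and $\|M\|\le2\sqrt N$. Therefore
$$(\mathbb E\varphi^2)^{1/2}\ge\sigma_\xi^2\|A\|\ge C^{-1}\sqrt n/d.$$
A quadratic polynomial of a Gaussian vector satisfies $\mathbb P\big(|\varphi|\le a(\mathbb E\varphi^2)^{1/2}\big)\le C\sqrt a$ (Carbery & Wright, 2001). We apply this with $a=N^{-\zeta+o(1)}d/\sqrt n=o(1)$. If $d\le n$ and $\gamma\le1$, then $\zeta\ge1$ and $dN^{-\zeta}\le2$, so the hypothesis holds.

*Item 3.* Here $\|U\|=O(1)$, so (16) is at most $Cn^{-\zeta-c}+n^{1-b+o(1)}$. This is polynomially smaller than $s_\pm=n^{-\zeta+o(1)}$, and Markov's inequality finishes the proof. ∎

### C.2 Minimum norm

*Proof of Proposition 3.1.* A pure signal network with $p_\pm^2=1/(2\gamma_n)$ and $q_\pm=0$ has unit margins and $\|V\|^2=1/\gamma_n$. By Lemma A.2, the pure noise network $(R_+,R_-)$ at $\tau=\log n$ has squared norm $2$ and margin $2+o(1)$ on every sample. Rescaling it gives unit margins at squared norm $1+o(1)$. This proves the upper bound.

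Conversely, (6) shows that any feasible network satisfies
$$1\le(1+o(1))\big(\|U\|^2+\gamma P\big),\qquad\|U\|^2+P\le\|W\|^2/m.$$
These inequalities give the matching lower bound. Combined with the upper bound, they also give the claims about minimizers. ∎

### C.3 Lower bounds

*Proof of Corollary 3.1.* In item 1 we have $\gamma=3/4<b/(b-1)$, so Theorem 3.1 excludes (S).

For the other items, fix $\chi>0$ and $b>13$. Choose $a$ with $b+3<a<(6b+2)/5$; such an $a$ exists and exceeds $16$. Take
$$\|\mu\|=1,\qquad d=\lceil n^a\rceil,\qquad m=\lceil\log^3n\rceil,\qquad\sigma_\xi^2=\frac n{\chi d},\qquad\sigma_0=n^{-b/2},$$
and let $\eta$ be small enough for both papers.

Up to logarithms, the requirements of Han et al. (2025, Condition 3.1) on $d$, $\sigma_\xi$ and $\sigma_0$ become
$$a\ge7,\qquad\max\{n^{5/2-5a/8},\,n^{1-a}\}\le n^{(1-a)/2}\le n^{-a/4},$$
$$n^{(3-a)/2}\le n^{-b/2}\le\min\{n^{-a/3-1/6},\ n^{1/6-5a/12},\ n^{1/2-a/4}\}.$$
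All of these hold with polynomial room. Our Condition 3.1 holds as well, with $\gamma=\chi/2$. The threshold for $\chi$ is therefore $2b/(b-1)$, which ranges over $(2,13/6)$ as $b$ ranges over $(13,\infty)$. Set $\varepsilon=0.1$.

If $\chi<13/6$, choose $b$ close to $13$. Then $\zeta>0$, and (S) fails. If $\chi>2$, choose $b$ so large that $\zeta<0$. Every iterate with loss at most $0.1$ has $k\ge T$, and $p_j$ increases. Each such iterate thus satisfies $\max_r\langle w^k_{j,r},\mu_j\rangle^2\ge z_{0.1}-o(1)$, and (N) fails. This proves item 2.

Finally, for $\chi\le2$ choose $b>\max\{13,\,1+2/\chi\}$. Then $0<\zeta<b-1$ and $a>\zeta+4$. By Theorem 3.1, iterate $T$ witnesses (N). By item 3 of Theorem 3.2, its test error is $o(1)$. ∎
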